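\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\kmed}{$k$-$\mathsf{median}$}
\newcommand{\kmean}{$k$-$\mathsf{means}$}
\newcommand{\NP}{$\mathsf{NP}$}
\newcommand{\PTAS}{$\mathsf{PTAS}$}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}

\title{\textbf{On Clustering Without Candidate Centers in Normed Spaces:\\ $\ell_\infty$ Is the Only Obstruction to a PTAS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a constant number of clusters, continuous \kmed{} and \kmean{} have polynomial time approximation schemes in Euclidean space. In $\ell_\infty$, Cohen-Addad, Karthik, and Lee (SODA '21) showed that the trivial factors $2$ and $4$ are \NP-hard to improve. We prove that no third behavior occurs. For every class of norms that is closed under taking subspaces:
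\begin{itemize}
\item If the class contains almost isometric copies of every $\ell_\infty^s$, then the factors $2$ and $4$ are \NP-hard to improve, already for $k=4$.
\item Otherwise, both problems have a randomized \PTAS{} for every constant $k$, given an oracle for the norm.
\end{itemize}
The algorithm rests on a new theorem about normed spaces: a space of bounded cotype that has $\ell_\infty^m$ as a quotient must have dimension $2^{\Omega(m)}$. This is optimal, and improves the bound $\exp(\Omega(m^{1/q}))$ that Pisier's $K$-convexity estimate gives for cotype $q$. The proof uses locally correctable codes of high rate.
\end{abstract}

\section{Introduction}

The \kmed{} and \kmean{} problems ask for $k$ centers that minimize the sum of the distances, or of the squared distances, from $n$ given points to their nearest centers. If the centers come from a given list and $k$ is constant, exhaustive search solves both problems. If they may lie anywhere in a $d$-dimensional normed space, searching among the input points gives only the factors $2$ and $4$. Whether one can do better depends on the norm.

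In Euclidean space there is a \PTAS{} for every constant $k$ \cite{BHI02,KSS10}, and the same holds for \kmed{} in $\ell_1$ \cite{OR02}. Approximation schemes are also known for distances with a dimension-free sampling property \cite{ABS10} or bounded scatter dimension \cite{ABB23}, and for every norm in dimension $O(\log n)$ \cite{She21}. At the other end, Cohen-Addad, Karthik, and Lee \cite{CKL21} proved that in $\ell_\infty$ the factors $2$ and $4$ are optimal, even for $k=4$. Thus the freedom to place centers anywhere can make clustering much harder. Later work \cite{CNS22} studied how large this loss can be in arbitrary metrics. We study what causes it.

\begin{center}
\textit{For which norms does continuous clustering with a constant number of centers\\ admit a polynomial time approximation scheme?}
\end{center}

\paragraph{Technical Barriers.}
The hardness in \cite{CKL21} passes to every norm that has large copies of $\ell_\infty$ as \emph{subspaces}. By the Maurey--Pisier theorem \cite{MP76}, the remaining norms are those of bounded cotype. This is a very weak assumption. It provides no coordinates and no uniform convexity. Even the dimension-free form of Helly's theorem needs the stronger assumption of nontrivial type \cite{Iva26}.

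Moreover, hardness also enters through \emph{quotients}. Suppose that a linear map $\Phi$ takes the unit ball of a space $E$ onto the cube $[-1,1]^m$. The norm $\max\{\|\Phi x\|_\infty,\|x\|/3\}$ is within a factor $3$ of the original one, so it has the same cotype, and the $m$-dimensional instances of \cite{CKL21} lift to it. Such maps exist: the space $\ell_1^d$ has cotype $2$ and admits one with $m=\lfloor\log d\rfloor$. Instances of logarithmic dimension are harmless. For a general space of cotype $q$, however, the classical bound is only $m=O(\log^q d)$, which follows from Pisier's estimate on the $K$-convexity constant \cite[Chapter 2]{Pis89}. This leaves room for norms in which clustering takes superpolynomial time, and our main task is to rule them out.

\subsection{Our Results}

We first state the classification and then the geometric theorem behind it.

\subsubsection{A Dichotomy for Continuous \kmed{} and \kmean}

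A class $\X$ of finite-dimensional real normed spaces is \emph{hereditary} if it is closed under isometries and subspaces. For example, the finite-dimensional subspaces of any Banach space form such a class. We say that $\X$ \emph{excludes $\ell_\infty$} if, for some $s$ and some $\eta>0$, no member of $\X$ is $(1+\eta)$-isomorphic to $\ell_\infty^s$. The norm is accessed through an oracle, and $L$ bounds the logarithm of its distortion from the standard Euclidean norm (see Section~\ref{sec:prelim}).

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\X$ be a hereditary class and let $\eps\in(0,1)$.
\begin{itemize}
\item If $\X$ excludes $\ell_\infty$, then continuous \kmed{} and \kmean{} on $n$ points in a $d$-dimensional member of $\X$ have randomized $(1+\eps)$-approximation algorithms with running time $(d+1)^{\poly(k/\eps)}\cdot\poly(n,L)$. The polynomial in the exponent depends only on $\X$.
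\item Otherwise, already for $k=4$, it is \NP-hard to approximate continuous \kmed{} within $2-\eps$ and continuous \kmean{} within $4-\eps$ in members of $\X$.
\end{itemize}
\end{theorem}

The second item is a direct consequence of \cite{CKL21}; our contribution is the first. It covers, for instance, every norm within a constant factor of a subspace of $L_p$ or of a Schatten $p$-class, for $1\le p<\infty$. See Table~\ref{table}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Class of norms & Result & \kmed & \kmean\\ \hline
Does not exclude $\ell_\infty$ & Tight factor \cite{CKL21} & $2$ & $4$\\ \hline
Excludes $\ell_\infty$ & Previous general algorithm & $2$ & $4$\\
 & This paper & $\mathbf{1+\eps}$ & $\mathbf{1+\eps}$\\ \hline
\end{tabular}
\caption{Polynomial time approximation factors for constant $k\ge4$.}\label{table}
\end{table}

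The restriction on $k$ is needed. When $k$ is part of the input, we show that improving on $2$ and $4$ in polynomial time would give a fixed-parameter algorithm for Clique, even for explicit norms within a factor $12$ of $\ell_1$ (Theorem~\ref{thm:largek}).

\subsubsection{Quotients of Spaces of Finite Cotype}

Below, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs and $\|\cdot\|_*$ is the dual norm.

\begin{theorem}\label{thm:geom}
For all $q$ and $C$ there is $\kappa$ with the following property. Let $E$ be a $d$-dimensional normed space of cotype $q$ with constant $C$, let $\delta\in(0,1]$, and let $m\ge(2/\delta)^{\kappa}\log(d+1)$. Then all functionals $g_1,\ldots,g_m$ of norm at most $1$ satisfy
\[
\E\Big\|\sum_{i=1}^m\sigma_ig_i\Big\|_*\le\delta m .
\]
In particular, if a quotient of $E$ is $D$-isomorphic to $\ell_\infty^m$, then $m\le(4D)^\kappa\log(d+1)$.
\end{theorem}

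The example of $\ell_1^d$ shows that the dependence on $d$ is optimal. For the trace norm, the statement is a form of Nayak's bound on quantum random access codes \cite{Nay99}. A different exponential bound under finite cotype is the subject of Pisier's dichotomy problem \cite{PD26}, where $E$ is a subspace of $\ell_\infty^N$ and one bounds $N$. We do not use it.

We prove Theorem~\ref{thm:geom} by showing that a bounded $E$-valued function on the Boolean cube with large linear coefficients has exponentially many nonzero Fourier coefficients. Cotype offers an alternative for any sufficiently long tuple of independent large coefficients. Either the product of at least three of the characters also has a large coefficient, or identifying the characters with each other doubles their coefficient. Doubling cannot go on forever, so the degree grows. However, every identification uses up variables, and direct iteration stops at degree $m^{c}$ for a small $c$.

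We get past this point by reusing variables. In a locally correctable code, each bit equals many disjoint short parities. So all the required identifications hold at once on the code, and passing to a code of high rate costs almost no variables. The codes we use are due to Guo, Kopparty, and Sudan \cite{GKS13}. Codes with local decoding were first linked to cotype, as far as we know, by Bri\"et, Naor, and Regev \cite{BNR12}, who used them to show that certain projective tensor products have no finite cotype.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation and the model of computation. Section~\ref{sec:geom} proves Theorem~\ref{thm:geom}. Section~\ref{sec:alg} derives the approximation scheme from it. Section~\ref{sec:hard} contains the hardness results.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Logarithms are in base $2$ unless indicated, and $t^+=\max\{t,0\}$. The unit ball of $E$ is $B$. Two spaces are \emph{$D$-isomorphic} if a linear bijection $T$ between them has $\|T\|\|T^{-1}\|\le D$. For $2\le q<\infty$ and $C\ge1$, the space $E$ has \emph{cotype $q$ with constant $C$} if
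\[
\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C\,\E\Big\|\sum_i\sigma_ix_i\Big\|
\]
for every finite sequence $(x_i)$ in $E$.

\begin{fact}[Maurey and Pisier \cite{MP76}; see also \cite{MS86}]\label{fact:mp}
For all $s$ and $\eta>0$ there are $q$ and $C$ such that every normed space with no subspace $(1+\eta)$-isomorphic to $\ell_\infty^s$ has cotype $q$ with constant $C$.
\end{fact}

\paragraph{Clustering Objectives.}
Let $z=1$ for \kmed{} and $z=2$ for \kmean. For finite $P,S\subseteq E$, put $\cost(P,S)=\sum_{x\in P}\dist(x,S)^z$. The minimum over all $S\subseteq E$ with $|S|\le k$ is denoted by $\OPT$.

\paragraph{Access to the Norm.}
The space is $E=(\R^d,\|\cdot\|)$. On a query $x$, the oracle returns $\|x\|$ and a subgradient of the norm at $x$. We are given $L\ge 1$ with $2^{-L}\|x\|_2\le\|x\|\le2^L\|x\|_2$. Running time counts oracle calls and arithmetic operations on real numbers. We use the ellipsoid method together with its accuracy certificate.

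\begin{fact}[Nemirovski, Onn, and Rothblum \cite{NOR10}]\label{fact:convex}
Let $F:E\to\R$ be convex and $1$-Lipschitz, with an oracle returning $F(y)$ and a subgradient $F'(y)$. For $\gamma\in(0,1)$, in time $\poly(d,L,\log(1/\gamma))$ one can compute points $y_i\in B$ and convex weights $\xi_i$ with $\sum_i\xi_i\langle F'(y_i),y_i-y\rangle\le\gamma$ for all $y\in B$.
\end{fact}

Suppose that $F=\E_{j\sim u}\,\varphi_j$ is an average of convex $1$-Lipschitz functions. Set $\bar y=\sum_i\xi_iy_i$ and $a_j(y)=\sum_i\xi_i(\varphi_j(y_i)+\langle\varphi_j'(y_i),y-y_i\rangle)$. Then each $a_j$ is affine and $1$-Lipschitz, and by convexity
\begin{equation}\label{eq:cert}
a_j\le\varphi_j,\qquad \E_{j\sim u}\,a_j(y)\ge F(\bar y)-\gamma\quad\text{for all }y\in B.
\end{equation}
In particular, $\bar y$ minimizes $F$ over $B$ up to an additive $\gamma$.

\section{Fourier Spectrum of Functions with Values in a Space of Finite Cotype}\label{sec:geom}

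Throughout this section $E$ has cotype $q$ with constant $C$, and $N=\lceil(4C)^q\rceil$. We use cotype only through the following consequence of H\"older's inequality:
\begin{equation}\label{eq:cotype}
\E\Big\|\sum_{i=1}^N\sigma_ix_i\Big\|\ge\frac4N\sum_{i=1}^N\|x_i\|\qquad\text{for all }x_1,\ldots,x_N\in E.
\end{equation}

We identify subsets of $[m]$ with vectors of $\F_2^m$. For vectors $v_i$ and an index set $I$, we write $v_I=\sum_{i\in I}v_i$. For $f:\F_2^m\to E$, let $\chi_S(x)=(-1)^{S\cdot x}$, $\hat f(S)=\E_x\chi_S(x)f(x)$, and $\|f\|_1=\E_x\|f(x)\|$. The \emph{spectrum} of $f$ is $\{S:\hat f(S)\ne0\}$. For $f\neq0$, let $\lambda(f)$ be the logarithm of its size, and let
\[
w_J(f)=\frac{\E_{|S|=J}\|\hat f(S)\|}{\|f\|_1}\in[0,1].
\]

\begin{theorem}\label{thm:fourier}
There is $\kappa_0=\kappa_0(N)$ such that every $f:\F_2^m\to E$ with $w_1(f)\ge\gamma>0$ satisfies $m\le(2/\gamma)^{\kappa_0}(1+\lambda(f))$.
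\end{theorem}

\subsection{The Alternative Given by Cotype}

For an affine subspace $A=\beta+U$ of $\F_2^m$, define
\[
P_Af(x)=\sum_{S\in A}\hat f(S)\chi_S(x)=\E_{y\in U^\perp}\,\chi_\beta(y)f(x+y),
\qquad
\rho(A)=\frac{\E_\pi\|P_A(f\circ\pi)\|_1}{\|f\|_1},
\]
where $\pi$ is a uniform permutation of the coordinates. The second formula for $P_A$ shows that it is a contraction for $\|\cdot\|_1$. Since $P_A=P_AP_{A'}$ for $A\subseteq A'$, the function $\rho$ is monotone under inclusion. It is invariant under permutations of the coordinates, and $\rho(\{S\})=w_{|S|}(f)$.

Fix $J\ge1$. A \emph{pattern of order $g\ge1$} is a family of pairwise disjoint $J$-subsets of $[m]$, called \emph{cells}, each with a label in $\{0,1,\ldots,g\}$. An affine subspace \emph{fits} the pattern if each of its vectors is a union of cells among which each label $1,\ldots,g$ occurs an odd number of times.

\begin{lemma}\label{lem:alt}
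If $JN^t\le m$, then there are $1\le g\le N^t$ and an affine subspace $A$ that fits a pattern of order $g$ with $N^t$ cells, such that $g^N\rho(A)\ge2^tw_J(f)$.
\end{lemma}

\begin{proof}
For $t=0$, take one cell $S$ with label $1$ and $A=\{S\}$. Suppose that $A$ and $g$ work for $t$ and that $JN^{t+1}\le m$. Place $N$ copies $\beta_i+U_i$ of $A$, with their patterns, on disjoint sets of coordinates. Let $U=\sum_iU_i$. As $0\notin A$, the vectors $\beta_1,\ldots,\beta_N$ are linearly independent modulo $U$. By monotonicity, $\rho(\beta_i+U)\ge\rho(A)$.

Put $F_i=P_{\beta_i+U}(f\circ\pi)$. For $y\in U^\perp$ we have $F_i(x+y)=\chi_{\beta_i}(y)F_i(x)$. For uniform $y\in U^\perp$, the signs $\chi_{\beta_i}(y)$ are uniform and independent. Hence \eqref{eq:cotype} gives
\[
\Big\|\sum_iF_i\Big\|_1=\E_x\E_\sigma\Big\|\sum_i\sigma_iF_i(x)\Big\|\ge\frac4N\sum_i\|F_i\|_1 .
\]
Let $O$ be the disjoint union of the cosets $\beta_I+U$ over all $I\subseteq[N]$ of odd size. This is an affine subspace. The sum $\sum_iF_i$ equals $P_O(f\circ\pi)$ minus the terms with $|I|\ge3$. Averaging over $\pi$, we get
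\[
4\rho(A)\le\rho(O)+\sum_{|I|\ge3\text{ odd}}\rho(\beta_I+U).
\]

If $\rho(O)\ge2\rho(A)$, take $O$ and keep the labels in all copies. In a vector of $U_i$ every positive label occurs an even number of times, so $O$ fits this pattern of order $g$.

Otherwise $\rho(\beta_I+U)\ge2^{1-N}\rho(A)$ for some $I$ with $|I|\ge3$. Take $\beta_I+U$. Give the copies in $I$ disjoint sets of positive labels, and give label $0$ to all cells of the other copies. The new order is $|I|g$, and $|I|^N2^{1-N}\ge2$.

In both cases the quantity $g^N\rho(A)$ at least doubles.
\end{proof}

\subsection{Reusing Variables with Locally Correctable Codes}

An \emph{$(\ell,r)$-code of length $m$ and size $m'$} consists of a subspace $U\subseteq\F_2^m$ and vectors $v_1,\ldots,v_{m'}$ that are linearly independent modulo $U$, such that:
\begin{itemize}
\item $U$ contains the standard basis vectors of $r$ coordinates, which we call \emph{spare};
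\item each coset $v_i+U$ contains $r$ pairwise disjoint sets of size at most $\ell$ that avoid the spare coordinates.
\end{itemize}
The next lemma turns the single subspace of Lemma~\ref{lem:alt} into a whole level of large Fourier coefficients.

\begin{lemma}\label{lem:transfer}
Let $f:\F_2^m\to E$ have $w_J(f)>0$. Suppose that there is an $(\ell,r)$-code of length $m$ and size $m'\ge r$, with $\ell\le J$ and $JN^t\le r$. Then there is $1\le g\le N^t$ such that for every $1\le J'\le g\lfloor J/\ell\rfloor$, some $h:\F_2^{m'}\to E$ satisfies
\[
\lambda(h)\le\lambda(f)\qquad\text{and}\qquad g^Nw_{J'}(h)\ge2^tw_J(f).
\]
\end{lemma}

\begin{proof}
Take $A$ and $g$ from Lemma~\ref{lem:alt}. We first show that $\rho(v_I+U)\ge\rho(A)$ for every $I\subseteq[m']$ of size $J'$.

Partition $I$ into possibly empty sets $I_1,\ldots,I_g$ of size at most $\lfloor J/\ell\rfloor$, and let $I_0=\emptyset$. For each cell, with label $j$ say, and each $i\in I_j$, choose one of the $r$ sets in $v_i+U$ that is disjoint from all sets chosen earlier. This is possible because fewer than $JN^t\le r$ coordinates have been used so far, and each of them blocks at most one of the $r$ sets. For each cell, take the union of its chosen sets and pad it to size $J$ with unused spare coordinates.

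We have assigned disjoint $J$-sets to the cells, and a cell with label $j$ has received a set in $v_{I_j}+U$. A permutation that moves each cell to its set maps $A$ into $v_{I_1}+\cdots+v_{I_g}+U=v_I+U$. This proves $\rho(v_I+U)\ge\rho(A)$.

For a permutation $\pi$ and $x\in\F_2^m$, define a function of $\zeta\in\F_2^{m'}$ by
\[
h_{\pi,x}(\zeta)=\E\big[(f\circ\pi)(x+y)\ \big|\ y\in U^\perp,\ v_i\cdot y=\zeta_i\text{ for all }i\big].
\]
By independence modulo $U$, the vector $(v_i\cdot y)_i$ is uniform for uniform $y\in U^\perp$. Therefore
\[
\hat h_{\pi,x}(I)=P_{v_I+U}(f\circ\pi)(x)\qquad\text{and}\qquad\E_x\|h_{\pi,x}\|_1\le\|f\|_1 .
\]
The cosets $v_I+U$ are disjoint, so the spectrum of $h_{\pi,x}$ is no larger than that of $f$. Also,
\[
\E_{\pi,x}\,\E_{|I|=J'}\|\hat h_{\pi,x}(I)\|\ge\rho(A)\|f\|_1\ge\rho(A)\,\E_{\pi,x}\|h_{\pi,x}\|_1 .
\]
The middle term is positive, so some nonzero $h=h_{\pi,x}$ has $w_{J'}(h)\ge\rho(A)$.
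\end{proof}

The simplest example is the \emph{repetition code}. Take $\lfloor m/r\rfloor-1$ disjoint blocks of $r$ coordinates. Let $U$ consist of the vectors of even weight in each block, and let $v_i$ be a basis vector from block $i$. This is a $(1,r)$-code of size $\lfloor m/r\rfloor-1$. Allowing $\ell$ to be a small power of $r$ makes the size almost $m$. The following construction is from \cite{GKS13}; we include its short proof.

\begin{lemma}\label{lem:code}
For every integer $a\ge2$ there are $\eta>0$ and $Q_0$ such that, for every power of two $Q\ge Q_0$ and every $m\ge Q^{a+1}$, there is a $(Q,Q^{a-1})$-code of length $m$ and size at least $(1-Q^{-\eta})m\ge m/2$.
\end{lemma}

\begin{proof}
Write $Q=2^s$. Index a block of coordinates by $\F_Q^a$, and let $W$ be the binary span of the affine lines. Modulo $W$, a point $p$ equals the rest of any line through $p$. This gives at least $Q^{a-1}$ disjoint sets of size $Q-1$.

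To bound $\dim W$ we may work over $\F_Q$, since the rank of a matrix does not change under field extension. Call a function $\F_Q^a\to\F_Q$ \emph{good} if it sums to zero on every line. Polynomials of degree at most $Q-2$ are good, and a function is good if and only if its square is. The monomials with exponents $e_1,\ldots,e_a\in\{0,\ldots,Q-1\}$ form a basis of all functions, and squaring rotates the $s$ binary digits of every $e_i$ cyclically.

Suppose that all $e_i$ vanish in the same $a$ consecutive digits. Rotating these digits to the top gives degree at most $a(Q2^{-a}-1)\le Q-2$, so the monomial is good. By considering $\lfloor s/a\rfloor$ disjoint groups of digits, we get
\[
\dim W\le(1-2^{-a^2})^{\lfloor s/a\rfloor}Q^a .
\]

Now use $\lfloor m/Q^a\rfloor-1$ disjoint blocks. Between $Q^a$ and $2Q^a\le2m/Q$ coordinates remain. Let $U$ be spanned by their basis vectors and by the copies of $W$. Choose the $v_i$ to be standard basis vectors that form a basis modulo $U$. Their number is at least $(1-2/Q-(1-2^{-a^2})^{\lfloor s/a\rfloor})m$, which gives the lemma.
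\end{proof}

\subsection{Shrinking the Spectrum}

We can also trade a factor $g$ in the level for almost the same factor in $\lambda$, while keeping a constant fraction of the variables.

\begin{lemma}\label{lem:shrink}
Fix $K$, and let $m$ be large enough in terms of $K$. Suppose that $f:\F_2^m\to E$ and positive integers $g,J$ satisfy
\[
\lambda(f)\le m/20,\qquad g\ge\log^2m,\qquad gJ\le\sqrt m,\qquad w_{gJ}(f)\ge m^{-K}.
\]
Then some function $h$ of $\lfloor m/20\rfloor$ variables has $w_J(h)\ge w_{gJ}(f)/4$ and $\lambda(h)\le\lambda(f)(\log^2m)/g$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(f)$, $w=w_{gJ}(f)$, and $m'=\lfloor m/20\rfloor$. Choose $v_1,\ldots,v_{m'}$ independently, each as a sum of $g$ independent uniform standard basis vectors. For $|I|=j$ and any $S$, Fourier inversion and Hoeffding's inequality give
\[
\Pr[v_I=S]\le\E_\sigma\Big|\frac1m\sum_{i=1}^m\sigma_i\Big|^{gj}\le2^{-gj}+2e^{-m/8}.
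\]
Call the choice \emph{bad} if $v_I=0$ for some nonempty $I$, or if $v_I$ lies in the spectrum of $f$ for some $I$ with $|I|>4\lambda/g$. By a union bound, this has probability at most
\[
2\sum_{j\ge1}m^j2^{-3gj/4}+4\cdot2^{m/10}e^{-m/8}=m^{-\omega(1)}\le w/4 .
\]

For $|I|=J$, the $gJ\le\sqrt m$ basis vectors that make up $v_I$ are distinct with probability at least $1/2$. Given this, $v_I$ is a uniform set of size $gJ$. So the random variable $\E_{|I|=J}\|\hat f(v_I)\|/\|f\|_1$, which lies in $[0,1]$, has mean at least $w/2$. It is therefore at least $w/4$ for some choice that is not bad.

For this choice let $h(\zeta)=\E[f(y)\mid v_i\cdot y=\zeta_i\text{ for all }i]$. Then $\hat h(I)=\hat f(v_I)$ and $\|h\|_1\le\|f\|_1$, so $w_J(h)\ge w/4$. All sets in the spectrum of $h$ have size at most $4\lambda/g$, so $\lambda(h)\le(4\lambda/g)\log(m'+1)\le\lambda(\log^2m)/g$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fourier} and~\ref{thm:geom}}

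\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
Let $b=3N^2$, so that $N^{3Ns}\le2^{bs}$ for all $s\ge1$. Call a function $h$ \emph{$s$-rich} if
\[
J^Nw_J(h)\ge2^{Ns}\qquad\text{for some }J\le2^{bs}.
\]
Since $w_J(h)\le1$, such a $J$ is at least $2^s$. Let $s_0=s_*+\lceil\log(1/\gamma)\rceil$, where $s_*$ is a sufficiently large integer depending only on $N$. Then $2^{s_0}\le(2/\gamma)^{s_*+1}$, so we may assume $m\ge2^{10bs_0}$. We transform $f$ in three stages, none of which increases $\lambda$.

\paragraph{Reaching a constant level.}
Apply Lemma~\ref{lem:transfer} with $J=1$, $t=3Ns_0$, the repetition code with $r=N^t\le2^{bs_0}$, and $J'=g$. Since $2^t\gamma\ge2^{Ns_0}$, the result is $s_0$-rich. Its number of variables $M=\lfloor m/r\rfloor-1$ satisfies
\begin{equation}\label{eq:M}
M\ge m\,2^{-2bs_0}\ge2^{8bs_0}.
\end{equation}
By the choice of $s_*$, we may assume that $M$ exceeds any given constant depending on $N$.

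\paragraph{Reaching a polynomial level.}
Suppose that $2^{8bs}\le M$ and that $h$ is $s$-rich, with witness $J$, on at least $M/2$ variables. Take the code of Lemma~\ref{lem:code} with $Q=2^s$ and $a=2b+1$; note that $Q^{a+1}\le\sqrt M\le M/2$. With $t=3Ns$ we have $Q\le J$ and $JN^t\le2^{2bs}=Q^{a-1}$. Apply Lemma~\ref{lem:transfer} with $J'=g\lfloor J/Q\rfloor$. Then $gJ/(2Q)\le J'\le2^{2bs}$, and the new function $h'$ satisfies
\[
(J')^Nw_{J'}(h')\ge(2Q)^{-N}2^t\,J^Nw_J(h)\ge2^{3Ns-N}\ge2^{2Ns}.
\]
So $h'$ is $2s$-rich.

Repeat this for $s=s_0,2s_0,4s_0,\ldots$ as long as $2^{8bs}\le M$. The total fraction of variables lost is at most $\sum_{i\ge0}2^{-\eta2^is_0}\le1/2$. At the end $2^{4bs}\le M<2^{8bs}$. We obtain a function on at least $M/2$ variables and a level $J$ with
\[
M^{1/(8b)}\le J\le M^{1/4}\qquad\text{and}\qquad w_J\ge J^{-N}\ge M^{-N}.
\]

\paragraph{Exhausting the spectrum.}
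Let $R=12N^2$ and $c=50^{-R}/2$. We claim that $\lambda(f)>cM/20$. By \eqref{eq:M}, this proves the theorem. Suppose that the claim fails.

Let $t=\lfloor\log_NM^{1/4}\rfloor$ and $a=12bR$, and let $Q$ be the largest power of two not exceeding $M^{1/(16bR)}$. For large $M$,
\[
N^t\le M^{1/4},\qquad2^t/4\ge M^{1/(4N)},\qquad M^{1/2}\le Q^{a-1},\qquad Q^{a+1}\le cM .
\]
We perform $R$ rounds, each of which replaces $J$ by $J^-=\lfloor J/Q\rfloor$. In a round, Lemma~\ref{lem:transfer} with the code of Lemma~\ref{lem:code} provides a number $g\le M^{1/4}$.
\begin{itemize}
\item If $g<\log^2M$, we use its conclusion with $J'=J^-$.
\item Otherwise, we use its conclusion with $J'=gJ^-$ and then apply Lemma~\ref{lem:shrink}.
\end{itemize}
In both cases the number of variables drops by a factor of at most $50$. The old function $h$ and the new function $h'$ satisfy
\begin{equation}\label{eq:round}
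w_{J^-}(h')\ge M^{1/(4N)}g^{-N}\,w_J(h),\qquad\lambda(h')\le\lambda(h)\,\frac{\log^2M}{g}.
\end{equation}
The hypotheses of the lemmas hold in all $R$ rounds. The number of variables stays between $cM$ and $M$, and $\lambda$ stays at most $cM/20$. The level stays at least $M^{1/(8b)}(2Q)^{-R}\ge2^{-R}M^{1/(16b)}\ge Q$. We have $JN^t\le M^{1/2}$ and $gJ^-\le M^{1/2}/Q\le\sqrt{cM}$. Finally, every value of $w$ that occurs is at least $M^{-N(R+1)}$.

Let $G$ be the product of the $R$ values of $g$. The final value of $w$ is at most $1$,ts so \eqref{eq:round} gives $1\ge M^{-N}M^{3N}G^{-N}$, that is, $G\ge M^2$. Hence the final function has $\lambda\le M(\log M)^{2R}/M^2<1$, and so it has a single nonzero Fourier coefficient. Its level $J$ is less than half its number of variables, so $w_J\le2^{-J}$. As $J\ge2^{-R}M^{1/(16b)}$, this contradicts $w_J\ge M^{-N(R+1)}$.
\end{proof}

To pass from the spectrum to the dimension, we smooth and compare with a Euclidean norm, as in the proof of Pisier's estimate \cite{Pis89}.

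\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Suppose that $\E\|\sum_i\sigma_ig_i\|_*>\delta m$. Let $r=\lceil\log(d+1)\rceil$; we may assume $m\ge r$. For $x\in\F_2^m$, choose $f(x)\in B$ at which the functional $\sum_i(-1)^{x_i}g_i$ attains its norm. Then
\[
\sum_i\|\hat f(\{i\})\|\ge\sum_i\langle g_i,\hat f(\{i\})\rangle>\delta m .
\]
The function $\sum_S2^{-|S|}\hat f(S)\chi_S$ is an average of translates of $f$, so it takes values in $B$. Let $h$ be its part with $|S|\le r$. By John's theorem there is a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. By Parseval's identity for this norm, the discarded part has $\|\cdot\|_1$-norm at most $\sqrt d\,2^{-r}\le1$. Thus $\|h\|_1\le2$ and $w_1(h)\ge\delta/4$. Also $\lambda(h)\le r\log(em/r)$.

With $K=(8/\delta)^{\kappa_0}$, Theorem~\ref{thm:fourier} gives $m/r\le K\log(2em/r)\le3K\sqrt{m/r}$. Hence
\[
m\le9K^2r<(2/\delta)^{6\kappa_0+5}\log(d+1),
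\]
and we take $\kappa=6\kappa_0+5$.

For the last assertion, duality gives functionals $g_i$ of norm at most $1$ with $\|\sum_i\sigma_ig_i\|_*\ge m/D$ for all signs. Apply the first assertion with $\delta=1/(2D)$.
\end{proof}

\section{Approximability of Continuous \kmed{} and \kmean{} under Finite Cotype}\label{sec:alg}

In this section $E$ is a $d$-dimensional member of a hereditary class that excludes $\ell_\infty$. By Fact~\ref{fact:mp}, Theorem~\ref{thm:geom} applies with $\kappa$ depending only on the class.

We first compute a short list that contains a good substitute for any one unknown center. We maintain approximate lower bounds on the distances to this center. Either some point nearly meets them, or a certificate shows that they can be raised. The certificate is affine, so by Theorem~\ref{thm:geom} its values at the center can be guessed with $O(\log d)$ bits. The bound on the number of steps is an increment argument in the style of weak regularity \cite{FK99}.

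\begin{lemma}\label{lem:list}
Let $f_1,\ldots,f_n:E\to\R$ be convex and $1$-Lipschitz, with oracles for values and subgradients. Let $u$ be a distribution on $[n]$ and let $\delta\in(0,1)$. In randomized time $(d+1)^{\poly(1/\delta)}\poly(n,L)$ one can compute a list of $(d+1)^{\poly(1/\delta)}$ points of $B$ with the following property. For every fixed $c\in B$, with probability at least $1/2$, some $c'$ in the list satisfies
\[
\E_{j\sim u}\big(f_j(c')-f_j(c)\big)^+\le\delta .
\]
\end{lemma}

\begin{proof}
We may assume $f_j(0)=0$, so that $|f_j|\le1$ on $B$. Let $T=\lceil4/\delta\rceil$, $\gamma=\delta^2/150$, and $m=\lceil(2/\gamma)^\kappa\log(d+1)\rceil$.

\paragraph{Construction.}
We build a tree of depth $T$ whose nodes carry vectors $\ell\in[-1,1]^n$. At the root all entries are $-1$. At a node of depth less than $T$ we do the following.
\begin{enumerate}
\item Compute $\bar y$ and affine functions $a_j$ that satisfy \eqref{eq:cert} for $\varphi_j=\max\{f_j,\ell_j\}$. Add $\bar y$ to the list. Let $g_j$ be the linear part of $a_j$, so $\|g_j\|_*\le1$.
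\item Draw $j_1,\ldots,j_m$ independently from $u$.
\item For each $\tau\in(\gamma\mathbb Z\cap[-1,1])^m$, find $y_\tau\in B$ that minimizes $\frac1m\sum_i|\langle g_{j_i},y\rangle-\tau_i|$ up to an additive $\gamma$. Create a child with $\ell'_j=\max\{\ell_j,a_j(y_\tau)\}$.
\end{enumerate}
We have $\ell'_j\le\varphi_j(y_\tau)\le1$. The list has at most $T(3/\gamma)^{mT}=(d+1)^{\poly(1/\delta)}$ points.

\paragraph{Progress.}
By \eqref{eq:cert}, every child satisfies
\[
\E_u\ell'_j\ge\E_ua_j(y_\tau)\ge\E_u\ell_j+\E_u(f_j(\bar y)-\ell_j)^+-\gamma .
\]
Since $\E_u\ell_j\in[-1,1]$, every path from the root to a leaf contains an inner node with
\begin{equation}\label{eq:progress}
\E_u(f_j(\bar y)-\ell_j)^+\le2/T+\gamma .
\end{equation}

\paragraph{Accuracy.}
Follow the path on which $\tau_i$ is always $\langle g_{j_i},c\rangle$ rounded toward zero. At each step $c$ has objective value at most $\gamma$, so $\frac1m\sum_i|\langle g_{j_i},y_\tau-c\rangle|\le3\gamma$. Condition on the earlier steps. Symmetrization, the contraction inequality \cite[Chapter 4]{LT91}, and Theorem~\ref{thm:geom} give
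\[
\E\sup_{v\in2B}\Big(\E_u|\langle g_j,v\rangle|-\frac1m\sum_i|\langle g_{j_i},v\rangle|\Big)
\le\frac4m\,\E\Big\|\sum_i\sigma_ig_{j_i}\Big\|_*\le4\gamma .
\]
So $\E_u|\langle g_j,y_\tau-c\rangle|$ has expectation at most $7\gamma$. Since $a_j(c)\le\max\{f_j(c),\ell_j\}$,
\[
(\ell'_j-f_j(c))^+\le(\ell_j-f_j(c))^++|\langle g_j,y_\tau-c\rangle| .
\]
The quantity $\E_u(\ell_j-f_j(c))^+$ is $0$ at the root and is nondecreasing along the path. By Markov's inequality, with probability at least $1/2$ it never exceeds $14\gamma T$. In that event, the point $\bar y$ in \eqref{eq:progress} has $\E_u(f_j(\bar y)-f_j(c))^+\le2/T+15\gamma T\le\delta$.
\end{proof}

It remains to choose the balls and the distributions. We locate the centers roughly by distance sampling \cite{AV07} and by guessing radii, as in \cite{CGK19}.

\begin{proof}[Proof of the first item of Theorem~\ref{thm:main}]
Restricting the centers to $P$ loses a factor of at most $2^z$. So a constant-factor algorithm for the discrete problem \cite{GT08} gives a set $S\subseteq P$ of at most $k$ centers whose cost $\Delta$ satisfies $\OPT\le\Delta\le\alpha\OPT$, for an absolute constant $\alpha$. We may assume $\Delta>0$. Let $\theta=(\eps/3)^2/(256\alpha)$ and $\delta=\theta^3/(8k)$.

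\paragraph{Algorithm.}
The \emph{anchors} are the points of $S$ and $\lceil k\ln(10k)\rceil$ independent samples, where $x\in P$ is drawn with probability $\dist(x,S)^z/\Delta$. The \emph{radii} are the numbers $2^i(\Delta/(kn))^{1/z}$ for $0\le i\le\lceil\log(2kn)\rceil$.

For a radius $r$, let $P_r=\{x\in P:\dist(x,S)>\theta r\}$. Let $u_r$ be a distribution on $P$ that gives mass at least $1/(2k)$ to each point of $S$ and at least $1/(2|P_r|)$ to each point of $P_r$. For each anchor $p$ and radius $r$, run Lemma~\ref{lem:list} independently $\lceil\log(10k)\rceil$ times, with $u_r$, $\delta$, and the functions
\[
f_x(y)=\|p+4ry-x\|/(4r),\qquad x\in P.
\]
Collect the points $p+4ry$ for all outputs $y$, and return the best $k$ of them by exhaustive search. There are $(d+1)^{\poly(k/\eps)}\log(2n)$ collected points. Since $(\log 2n)^k\le(2k)^{O(k)}n$, the running time is as stated.

\paragraph{Locating a center.}
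Let $K$ be a nonempty optimal cluster with center $c$. Let $r=r_K$ be the least radius with $|K|r^z\ge\cost(K,\{c\})+\Delta/k$. By minimality, the two sides differ by a factor of at most $2^z$. Summing over the clusters gives
\begin{equation}\label{eq:sum}
\sum_K|K|r_K^z\le8\Delta .
\end{equation}
At least half of $K$ lies within $2r$ of $c$. If no point of $S$ is within $4r$ of $c$, these points have total sampling probability at least $(|K|/2)(2r)^z/\Delta\ge1/k$. So, except with probability $1/(10k)$, some anchor $p$ is within $4r$ of $c$. Except with a further probability $1/(10k)$, we then collect a point $c'$ within $4r$ of $p$ for which
\[
e(x):=(\|c'-x\|-\|c-x\|)^+\qquad\text{satisfies}\qquad\E_{x\sim u_r}e(x)\le4r\delta .
\]
With probability at least $4/5$ this happens for all clusters.

\paragraph{Cost.}
We have $|P_r|\le\Delta/(\theta r)^z\le k|K|/\theta^2$, and so $\sum_{x\in P_r}e(x)\le8r\delta|P_r|\le\theta r|K|$. On $S$ we have $e\le8kr\delta\le\theta r$. As $e$ is $2$-Lipschitz, $e\le3\theta r$ on $K\setminus P_r$. Thus $\sum_{x\in K}e(x)\le4\theta r|K|$. Since $e\le\|c-c'\|\le8r$, for both values of $z$ we get
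\[
\sum_{x\in K}e(x)^z\le32\,\theta\,|K|r^z .
\]
By \eqref{eq:sum}, the total over all clusters is at most $256\,\theta\Delta\le(\eps/3)^z\OPT$. By Minkowski's inequality, the centers $c'$ have cost at most $(1+\eps/3)^z\OPT\le(1+\eps)\OPT$.
\end{proof}

\section{Inapproximability of Continuous \kmed{} and \kmean}\label{sec:hard}

The other half of the dichotomy comes from the following theorem.

\begin{theorem}[Cohen-Addad, Karthik, and Lee \cite{CKL21}]\label{thm:ckl}
For every $\eps>0$ and $z\in\{1,2\}$, it is \NP-hard to approximate $\OPT$ within $2^z-\eps$ for $n$ points in $\ell_\infty^{\poly(n)}$ and $k=4$.
\end{theorem}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:main}]
Fix a small $\eta>0$. For each $d$, the class contains a norm on $\R^d$ with $\|x\|_\infty\le\|x\|\le(1+\eta)\|x\|_\infty$. Measuring the instances of Theorem~\ref{thm:ckl} in this norm changes $\OPT$ by a factor of at most $(1+\eta)^2$. The reduction itself never evaluates the norm.
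\end{proof}

Finally, we show that the \PTAS{} does not extend to unbounded $k$. We move the reduction of \cite{CKL21} into a norm close to $\ell_1$, starting from a parameterized gap problem.

\begin{theorem}[Lin \cite{Lin21}]\label{thm:lin}
For every constant $c>1$, given a graph $G$ and a parameter $t$, it is $\mathsf{W}[1]$-hard to distinguish clique number at least $t$ from clique number less than $t/c$.
\end{theorem}

\begin{theorem}\label{thm:largek}
Let $\eps>0$ and $z\in\{1,2\}$. Consider explicitly given norms on $\R^d$ with $\|y\|_1/6\le\|y\|\le2\|y\|_1$, and let $k$ be part of the input. If $\OPT$ can be approximated within $2^z-\eps$ in (randomized) polynomial time, then Clique has a (randomized) fixed-parameter algorithm.
\end{theorem}

\begin{proof}
Fix a small $\beta>0$, and take $(G,t)$ from Theorem~\ref{thm:lin} with $c=(1+\ln(1/\beta))/\beta$. We may assume $c<t\le|V(G)|$.

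\paragraph{Symmetrization.}
We embed $G$ in a Cayley graph with the same clique number, following the idea of \cite{CGV98}. Identify $V(G)$ with a subset of $\F_p$, for a prime $3<p=O(|V(G)|)$, and let $s_v=(v,v^2,v^3)$. Let $H$ be the Cayley graph on $\Gamma=\F_p^3$ with generators $\pm(s_u-s_v)$ for the edges $uv$ of $G$. Cliques of $G$ give cliques of $H$.

Conversely, consider a clique of $H$ containing $0$. For two of its other elements $s_u-s_v$ and $s_{u'}-s_{v'}$, there is an edge $ij$ with $s_u+s_{v'}+s_j=s_v+s_{u'}+s_i$. By Newton's identities, $\{u,v',j\}=\{v,u',i\}$ as multisets. So either $u=u'$ and $vv'$ is an edge, or $v=v'$ and $uu'$ is an edge. It follows that all the pairs $(u,v)$ agree in the same coordinate, and their vertices form a clique of $G$ of the same size.

\paragraph{Construction.}
Let $n=|\Gamma|$ and $k=\lceil(n/t)\ln(1/\beta)\rceil$. By \cite{NN93}, in time $\poly(n,2^t/\beta)$ we can construct a multiset $\Omega\subseteq\{\pm1\}^\Gamma$ on which every nonempty product of distinct coordinates has mean at most $\beta2^{-t}$ in absolute value. Let $d=|\Omega|$. For $y\in\R^\Omega$, put $(\Phi y)_a=\sum_\omega\omega_ay_\omega$ and
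\[
\|y\|=\max\Big\{\|y\|_1/6,\ \max_{a\ne b\text{ nonadjacent in }H}|(\Phi y)_a-(\Phi y)_b|\Big\}.
\]
For $K\subseteq\Gamma$ with $|K|\le t$, let $y^K_\omega=\frac1d\prod_{a\in K}(1+\omega_a)\ge0$. Expanding the product gives $\|y^K\|_1\le2$ and $\|\Phi y^K-1_K\|_\infty\le\beta$. The input points are $x_a=2y^{\{a\}}$ for $a\in\Gamma$.

\paragraph{Completeness.}
If $H$ has a clique of size $t$, then $k$ random translates of it miss at most $\beta n$ vertices in expectation. Fix translates that achieve this, and open $y^K$ for each translate $K$. Every $x_a-y^K$ has $\ell_1$-norm at most $6$. If $a\in K$, its image under $\Phi$ is within $3\beta$, in every coordinate, of a vector that is $\pm1$ on $K$ and $0$ elsewhere. A nonadjacent pair has at most one end in $K$, so $\|x_a-y^K\|\le1+6\beta$. The missed points are within distance $12$ of every center. Thus $\OPT\le((1+6\beta)^z+144\beta)n$.

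\paragraph{Soundness.}
Suppose that all cliques of $H$ have size less than $t/c$. In each cluster take a maximal matching of nonadjacent pairs. The unmatched vertices of a cluster form a clique, so at most $kt/c\le\beta n$ vertices are unmatched in total. Matched points are at distance at least $4-8\beta$, so each pair pays at least $2(2-4\beta)^z$. Thus $\OPT\ge(1-\beta)(2-4\beta)^zn$.

The ratio of the two bounds tends to $2^z$ as $\beta\to0$, and the reduction takes time $\poly(|V(G)|,2^t)$.
\end{proof}

\end{document}
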